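# Limits of nonnegative mean squared prediction error estimation across small areas

Claude

*Autonomous unpublished manuscript*

## Summary

An estimator of the mean squared prediction error (MSPE) should be nonnegative and have bias $o(m^{-1})$, uniformly over the $m$ small areas. Lahiri and Maiti obtained both properties by tilting the parameter estimate, under a condition on the gradient of the leading term of the MSPE. This article determines when any method can obtain them.

We consider smooth, locally asymptotically normal parametric models, and estimators whose second moments grow at most polynomially in $m$. At almost every parameter value there is a dichotomy. If the MSPE of every area is at least the curvature part of the plug-in bias, up to $o(m^{-1})$, then the positive part of the usual bias corrected estimator has bias $o(m^{-1})$. Otherwise no nonnegative estimator has bias $o(m^{-1})$, or even relative bias tending to zero, uniformly over the areas. When the leading term is the square of a smooth function, the least attainable constant in the $m^{-1}$ bias is identified.

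We give a model with a known two-point random effect distribution that meets the stated hypotheses of Lahiri and Maiti. On a parameter set of infinite measure, the negative alternative holds exactly when the direct estimator explains less than half of the variance of the random effect. Tilting fails on both sides of this threshold.

*Some key words:* Best predictor; Bias correction; Lower bound; Mean squared prediction error; Small area; Tilting.

## 1. Introduction

Small area predictions are published with an estimated MSPE for each area. The bias corrections of Prasad and Rao (1990) and Jiang, Lahiri and Wan (2002) make this estimate second order unbiased, but a subtracted correction can make it negative. Lahiri and Maiti (2006), henceforth LM, moved the correction inside the argument of the MSPE function, so that the estimate stays nonnegative. Their result allows discrete or continuous distributions and smooth functions of the area mean, and it is uniform over the areas. Lahiri, Maiti, Katzoff and Parsons (2007) extended the method to MSPE functions that must be simulated.

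Other positive estimators are due to Hall and Maiti (2006), Chen and Lahiri (2011) and Hirose and Lahiri (2018). Jiang, Lahiri and Nguyen (2018) estimate the logarithm of the MSPE, citing the difficulty of combining positivity with second order unbiasedness. Rao and Rao (2026) give a recent review. As far as we know, the existing proofs of both properties keep the leading term of the MSPE away from zero.

For one area this restriction typically excludes only exceptional parameter values. But the exceptional set moves with the covariates. With many areas, a typical parameter value can lie within a standard error of the exceptional set of some area. In this article we show that this can defeat every nonnegative estimator. We give a necessary and sufficient condition for the obstruction and, when the leading term is a square, find its exact size.

It is classical that exactly unbiased estimators may fail to respect a sign or range constraint; see Pukelsheim (1981), Hoeffding (1984), Jacob and Thiery (2015) and Somekh-Baruch, Leshem and Saligrama (2018). Hartung (1981) minimized the bias among nonnegative quadratic estimators of variance components. Hirano and Porter (2012) used limit experiments to rule out locally unbiased estimation at points of nondifferentiability. Our lower bounds also use a limit experiment, but they concern smooth targets and second order bias at fixed interior parameter values. The almost everywhere form follows Le Cam's (1953) treatment of superefficiency. The density argument that gives it is familiar from Diophantine approximation (Cassels, 1950).

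Section 2 describes the model and the tilting method. Section 3 introduces a Gaussian limit problem and two estimators. The main results are in Section 4, and examples are in Section 5. Section 6 concludes. All proofs are in the Appendix.

## 2. Existing Methods of MSPE Estimation

In the two-level model of LM,
$$y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+u_i,\qquad i=1,\dots,m, \tag{2.1}$$
with independent centred $u_i$ and $e_i$. The unknown parameter is $\delta\in\Delta\subset\mathbb R^k$. The best predictor of $h(\theta_i)$ is $H_i(\delta)=E_\delta\{h(\theta_i)\mid y_i\}$. Given an estimator $\hat\delta$, the MSPE of $H_i(\hat\delta)$ is $M_i=M_{1i}+M_{2i}$, where
$$M_{1i}(\delta)=E_\delta\{H_i(\delta)-h(\theta_i)\}^2,\qquad M_{2i}(\delta)=E_\delta\{H_i(\hat\delta)-H_i(\delta)\}^2 .$$
We write $g_i=mM_{2i}$ and suppress dependence on $m$. For an array of estimators $T=(T_i)$, put
$$B_T(\delta)=\limsup_{m\to\infty}\ m\max_{i\le m}|E_\delta T_i-M_i(\delta)| .$$
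We call $T$ *second order unbiased* at $\delta$ if $B_T(\delta)=0$. We call it *tame* at $\delta$ if $\max_iE_\delta T_i^2=O(m^K)$ for some $K$.

A *tilted estimator* is any estimator of the form
$$T_i=M_{1i}(\tilde\delta_i)+M_{2i}(\hat\delta),\qquad \tilde\delta_i\in\Delta. \tag{2.2}$$
LM obtain $\tilde\delta_i$ by shifting one coordinate of $\hat\delta$. Their Theorem 3 asserts $B_T(\delta)=0$ at an interior point $\delta$ under the following hypotheses.

- The first two derivatives of $M_{1i}$, and $g_i$ and its gradient, satisfy uniform boundedness and Hölder conditions (their Condition S).
- The bias and variance of $\hat\delta$ have expansions in $m^{-1}$ whose leading coefficients can be estimated, and $m\|\hat\delta-\delta\|^2$ is uniformly integrable (their (4.1)–(4.5)).
- $\nabla M_{1i}(\delta)\ne0$ for every $i$ (their (3.5)).

Their proof uses a lower bound on the gradient that is uniform in $i$, and Lahiri et al. (2007) assume such a bound explicitly. Section 5 shows that without it the conclusion can fail, for their estimator and for every other nonnegative one.

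## 3. The Limit Problem and the Proposed Estimators

### 3.1 Motivation

Near a zero of $M_{1i}$, the function $mM_i$ is approximately quadratic on the scale $m^{-1/2}$. In the simplest case one observes $Z\sim N(t,1)$ and estimates $t^2+\kappa$. Here $t^2$ comes from $M_{1i}$ and $\kappa\ge0$ comes from $M_{2i}$. The unbiased estimator $Z^2+\kappa-1$ is nonnegative exactly when $\kappa\ge1$. Thus the error due to parameter estimation provides a margin from which the bias correction can be subtracted. A tilted estimator cannot use this margin, because it keeps the two terms of (2.2) separately nonnegative.

Let $\phi$ be the standard normal density. The least bias in this problem is
$$b(\kappa)=\inf_{\tau}\ \sup_{t\in\mathbb R}\ |(\tau*\phi)(t)-t^2-\kappa|, \tag{3.1}$$
where $\tau$ ranges over nonnegative measures on $\mathbb R$. An estimator $T(Z)\ge0$ corresponds to $\tau(dz)=T(z)\,dz$. Clearly $b$ is Lipschitz with constant one, and $b(\kappa)=0$ for $\kappa\ge1$.

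### 3.2 Definition of the estimators

Suppose that $\hat\delta$ has bias $a(\delta)/m$ and variance $\Sigma(\delta)/m$ to leading order. The usual bias corrected estimator is
$$U_i=M_i(\hat\delta)-m^{-1}\Big[a(\hat\delta)^T\nabla M_{1i}(\hat\delta)+\tfrac12\operatorname{tr}\{\Sigma(\hat\delta)\nabla^2M_{1i}(\hat\delta)\}\Big]. \tag{3.2}$$
Our first estimator is its positive part $U_i^+$.

The second applies when $M_{1i}=s_i^2$ for smooth functions $s_i$. Put $\alpha_i=\nabla s_i^T\Sigma\nabla s_i$ and fix $\epsilon>0$. Lemma 5 in the Appendix provides a function $r_\kappa(z)$, continuous and compactly supported in $(\kappa,z)\in[0,\infty)\times\mathbb R$, such that
$$z^2+\kappa-1+r_\kappa(z)\ge0,\qquad \|r_\kappa*\phi\|_\infty\le b(\kappa)+\epsilon. \tag{3.3}$$
Let $R(\alpha,g,w)=\alpha\, r_{g/\alpha}(w/\sqrt\alpha)$, with $R(0,g,w)=0$, and define
$$T_i^\epsilon=\Big[U_i+m^{-1}R\{\alpha_i(\hat\delta),\,g_i(\hat\delta),\,\sqrt m\,s_i(\hat\delta)\}\Big]^+. \tag{3.4}$$

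## 4. Theoretical Properties

Let $\Delta$ be convex, with nonempty interior $\Delta^\circ$. All bounds below are uniform in $i$ and $m$.

**Condition A.**

**A1.** The functions $M_{1i}$, $\nabla M_{1i}$, $\nabla^2M_{1i}$ and $g_i$ are bounded on $\Delta$, and $\nabla^2M_{1i}$ is Hölder continuous. Also, $\max_i|g_i(\delta_m)-g_i(\delta)|\to0$ whenever $\delta_m\to\delta\in\Delta^\circ$.

**A2.** The data have positive densities $p_\delta$. There is a bounded, continuous, positive definite matrix function $\Sigma$ on $\Delta$ with the following property. For each $\delta\in\Delta^\circ$ there are random vectors $S_m$, events $\Omega_m$, and constants $L_m\to\infty$ and $\epsilon_m\to0$ such that
$$\sup_{\|t\|\le L_m}\Big|\log\frac{p_{\delta+t/\sqrt m}}{p_\delta}-t^TS_m+\tfrac12t^T\Sigma(\delta)^{-1}t\Big|\le\epsilon_m\quad\text{on }\Omega_m,$$
and $\sup_{\|t\|\le L_m}P_{\delta+t/\sqrt m}(\Omega_m^c)=O(m^{-K})$ for every $K$.

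**A3.** The estimator $\hat\delta$ takes values in $\Delta$. For each $\delta\in\Delta^\circ$, $\sqrt m(\hat\delta-\delta)$ has bounded third absolute moments and converges in law to $N\{0,\Sigma(\delta)\}$. Further, $mE_\delta(\hat\delta-\delta)\to a(\delta)$, where $a$ is bounded and continuous on $\Delta$.

Condition A1 is a version of Condition S that is uniform over $\Delta$. Condition A2 is local asymptotic normality, with the observed information concentrated about its limit $\Sigma^{-1}$. Condition A3 makes $\hat\delta$ efficient; it is not used in the lower bounds of Theorems 1 and 2. Nothing is assumed about the size of $\nabla M_{1i}$ from below, and the additive form (2.1) plays no role.

Define the *deficit* of area $i$, and its local upper limit, by
$$d_i(\delta)=\tfrac12\operatorname{tr}\{\Sigma(\delta)\nabla^2M_{1i}(\delta)\}-mM_i(\delta),$$
$$d(\delta)=\sup_{L>0}\ \limsup_{m\to\infty}\ \max_{i\le m}\ \sup_{\|t\|\le L}d_i(\delta+t/\sqrt m).$$
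The first result shows that the sign of $d(\delta)$ decides the question.

**Theorem 1.** *(i) Under Condition A, $B_{U^+}(\delta)\le\max\{d(\delta),0\}$ for every $\delta\in\Delta^\circ$.*

*(ii) Assume A1 and A2, and let $T$ be any nonnegative estimator. For almost every $\delta\in\Delta^\circ$ at which $d(\delta)>0$ and $T$ is tame,*
$$\limsup_{m\to\infty}\ \max_{i\le m}\frac{|E_\delta T_i-M_i(\delta)|}{M_i(\delta)+m^{-1}}>0. \tag{4.1}$$
*Tameness is not needed if each $\Omega_m$ can be taken to be the whole sample space.*

*(iii) Under A1 and A2, for almost every $\delta\in\Delta^\circ$, we have $d(\delta)\le0$ if and only if*
$$M_i(\delta)\ge\frac1{2m}\operatorname{tr}\{\Sigma(\delta)\nabla^2M_{1i}(\delta)\}-o(m^{-1})\quad\text{uniformly in } i. \tag{4.2}$$

By (4.1), $T$ is not second order unbiased, and its largest relative bias does not tend to zero. So, apart from a null set, $U^+$ is second order unbiased wherever any tame nonnegative estimator is. The null set depends on $T$. It cannot be removed, since $T_i=M_i(\delta_0)$ is unbiased at $\delta_0$.

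If $m\min_iM_{1i}(\delta)\to\infty$, then $d(\delta)=-\infty$ by Lemma 1. By (A.1), this holds whenever $\sqrt m\min_i\|\nabla M_{1i}(\delta)\|\to\infty$. Part (i) therefore covers the uniform gradient condition of Lahiri et al. (2007), and much smaller gradients as well.

The next result gives the exact cost of nonnegativity. Suppose that
$$M_{1i}=s_i^2,\quad\text{where } s_i \text{ and its first three derivatives are uniformly bounded on }\Delta. \tag{4.3}$$
Put $\ell(\alpha,g)=\alpha\, b(g/\alpha)$, with $\ell(0,g)=0$. This is a continuous function. Define
$$\Lambda(\delta)=\sup_{L>0}\ \limsup_{m\to\infty}\ \max\big\{\ell(\alpha_i(\delta),g_i(\delta)):\ i\le m,\ |s_i(\delta)|\le L/\sqrt m\big\},$$
where an empty maximum is zero.

**Theorem 2.** *Assume (4.3).*

*(i) Under A1 and A2, every nonnegative $T$ has $B_T(\delta)\ge\Lambda(\delta)$ at almost every $\delta\in\Delta^\circ$ at which it is tame.*

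*(ii) Under Condition A, the estimator (3.4) is bounded and nonnegative, and $B_{T^\epsilon}(\delta)\le\Lambda(\delta)+C\epsilon$ at every $\delta\in\Delta^\circ$. The constant $C$ does not depend on $\epsilon$ or $\delta$.*

**Theorem 3.** *We have $b(\kappa)>0$ if and only if $\kappa<1$. Moreover $b(0)\ge0.07$, and*
$$\log b(\kappa)\sim-\frac{\pi^2}{2(1-\kappa)}\qquad\text{as }\kappa\uparrow1 .$$

In the limit problem, the positive part $(Z^2+\kappa-1)^+$ has bias of order $(1-\kappa)^{3/2}$ at $t=0$. Just beyond the threshold, truncation is therefore far from optimal. The constant $\pi^2$ comes from the least variance of a band-limited probability density (Bohman, 1960).

Tilting meets a further obstruction at any smooth minimum or maximum of the following form, whatever the size of $M_{2i}$.

**Corollary.** *Assume Condition A. Suppose that $M_{1i}=c_i+s_i^2$ for all $i$, or $M_{1i}=c_i-s_i^2$ for all $i$, where the $c_i$ are constants and the $s_i$ satisfy the bounds in (4.3). Then every tilted estimator (2.2) satisfies, for almost every $\delta\in\Delta^\circ$,*
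$$B_T(\delta)\ge b(0)\,\sup_{L>0}\ \limsup_{m\to\infty}\ \max\{\alpha_i(\delta):|s_i(\delta)|\le L/\sqrt m\}.$$

## 5. Examples

In (2.1), let $x_i=(1,w_i)^T$, $\delta=\beta=(\beta_0,\beta_1)^T\in\mathbb R^2$ and $e_i\sim N(0,D)$. Let $w_1,w_2,\dots$ be equidistributed in $[0,1]$, with gaps among the first $m$ terms of length $O(m^{-1/2})$. The van der Corput sequence is one choice. Take $h(\theta)=\cos\theta$, which is a rescaling of the back-transformation $\sin^2\theta$ used with arcsine-transformed proportions. We consider two known random effect distributions:

- (a) $u_i=\pm\gamma$ with equal probabilities, where $0<\gamma<\pi$;
- (b) $u_i\sim N(0,A)$, where $A>0$.

Let $f$ be the density of $\xi_i=u_i+e_i$, and put $\psi=-f'/f$ and $\iota=E\psi(\xi_1)^2$. With $X$ the design matrix and $\check\beta$ the least squares estimator, we use the efficient one-step estimator
$$\hat\beta=\check\beta+(\iota X^TX)^{-1}\sum_jx_j\psi(y_j-x_j^T\check\beta).$$
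Define
$$\rho=\frac{\operatorname{var}E(u_i\mid y_i)}{\operatorname{var}u_i},\qquad v(w)=\frac{1+12(w-\frac12)^2}{\iota},\qquad \mathcal Z(\beta)=\{w\in[0,1]:\beta_0+\beta_1w\in\pi\mathbb Z\}.$$
Let $\mathcal B=\{\beta:\mathcal Z(\beta)\neq\emptyset\}$. This set contains every $\beta$ with $|\beta_1|\ge\pi$. For $\beta\in\mathcal B$, let $v^*(\beta)$ be the maximum of $v$ on $\mathcal Z(\beta)$.

**Theorem 4.** *(i) In both cases Condition A holds, and the hypotheses of LM listed in Section 2 hold at almost every $\beta$.*

*(ii) In case (a) with $\rho<1/2$, every nonnegative estimator satisfies (4.1) at almost every $\beta\in\mathcal B$ at which it is tame. The constant in Theorem 2 is*
$$\Lambda(\beta)=(1-\rho)\sin^2\!\gamma\;b\Big(\frac{\rho}{1-\rho}\Big)\,v^*(\beta)>0 .$$
*If $\gamma^2\le D/4$, then (4.1) holds at almost every $\beta\in\mathcal B$ without tameness.*

*(iii) In case (a) with $\rho\ge1/2$, and in case (b), $U^+$ is second order unbiased at every $\beta$.*

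*(iv) In both cases, and for every $\rho$, every tilted estimator has $B_T(\beta)>0$ at almost every $\beta\in\mathcal B$.*

In case (a), $\rho$ tends to $0$ and $1$ as $\gamma^2/D$ tends to $0$ and $\infty$, so both regimes occur. The naive estimator $M_i(\hat\beta)$ is nonnegative and has bias $O(m^{-1})$. When $\gamma^2\le D/4$, no nonnegative estimator whatever improves on this order, outside a null subset of $\mathcal B$.

The criterion is also easy to evaluate in normal models. In the following illustration we assume, without verifying them, Condition A and the usual expansion $g_i=E(\nabla H_i^T\Sigma\nabla H_i)+o(1)$. Let $h(\theta)=\theta$, $e_i\sim N(0,D_i)$ and $\theta_i\sim N(x_i^T\beta,\sigma_i^2)$, where $\sigma_i=x_i^T\gamma$ and both $\beta$ and $\gamma$ are unknown. This is a random coefficient model of rank one, with $s_i=\sigma_i\{D_i/(\sigma_i^2+D_i)\}^{1/2}$. At $\sigma_i=0$ we get $\alpha_i=x_i^T\Sigma_\gamma x_i$ and $g_i=x_i^T\Sigma_\beta x_i+o(1)$, where
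$$\Sigma_\beta^{-1}=\lim\frac1m\sum_j\frac{x_jx_j^T}{\sigma_j^2+D_j},\qquad \Sigma_\gamma^{-1}=\lim\frac1m\sum_j\frac{2\sigma_j^2x_jx_j^T}{(\sigma_j^2+D_j)^2}.$$
If $\sup_j\sigma_j^2/D_j<1$, then $\Sigma_\gamma-\Sigma_\beta$ is positive definite. For the design above, $d(\delta)>0$ then holds whenever $x^T\gamma$ changes sign over the range of the covariate.

## 6. Conclusions

Under Condition A, and outside a null set of parameters, (4.2) is the exact condition for tame nonnegative MSPE estimation with uniformly second order bias. Where it holds, truncation of the usual estimator suffices, including in models where no tilt does. Where it fails, even the relative bias cannot vanish uniformly.

The lower bounds concern upper limits in $m$ and the worst area, which may change with $m$. They do not contradict second order unbiasedness for a fixed area with positive $M_{1i}$. The exact constant has been obtained only under (4.3).

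## Appendix

Throughout, $C$ denotes constants that do not depend on $i$ or $m$, and $\phi_\Sigma$ is the $N(0,\Sigma)$ density. When $\delta$ is fixed we write $\Sigma=\Sigma(\delta)$. For a polynomial $q$ of degree at most two, put $q^\circ=q-\frac12\operatorname{tr}(\Sigma\nabla^2q)$, so that $q^\circ*\phi_\Sigma=q$.

We use Glaeser's (1963) inequality: for $\delta'$ in a neighbourhood of $\delta\in\Delta^\circ$,
$$\|\nabla M_{1i}(\delta')\|^2\le CM_{1i}(\delta'). \tag{A.1}$$
It follows by expanding $0\le M_{1i}\{\delta'-\lambda\nabla M_{1i}(\delta')\}$ for a small fixed $\lambda>0$.

**Lemma 1.** *Assume A1 and A2, and let $\delta\in\Delta^\circ$. Consider a sequence of pairs $(m,i)$, with $m\to\infty$, along which $mM_{1i}(\delta+t_m/\sqrt m)$ is bounded for some bounded $t_m$. Then along a subsequence, locally uniformly in $t$,*
$$mM_i(\delta+t/\sqrt m)\to q(t),\qquad d_i(\delta+t/\sqrt m)\to-q^\circ(t), \tag{A.2}$$
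*where $q$ is a nonnegative polynomial of degree at most two.*

*Proof.* By A1 and (A.1), the quantities $mM_{1i}$, $\sqrt m\nabla M_{1i}$, $\nabla^2M_{1i}$ and $g_i$ are bounded at $\delta+t_m/\sqrt m$. Choose a subsequence along which these and $t_m$ converge, and apply Taylor's theorem. ∎

Call a point $\delta$ of a set $\mathcal E\subset\mathbb R^k$ *thick* if, for every $t$, there are $t_m\to t$ with $\delta+t_m/\sqrt m\in\mathcal E$.

**Lemma 2.** *Almost every point of any set $\mathcal E$ is thick.*

*Proof.* Suppose that $\delta$ is not thick. Then for some $t$, some $\epsilon>0$ and infinitely many $m$, the open ball with centre $\delta+t/\sqrt m$ and radius $\epsilon/\sqrt m$ misses the closure of $\mathcal E$. Hence $\delta$ is not a point of density of that closure. Apply Lebesgue's density theorem. ∎

**Lemma 3.** *Assume A1 and A2, and let $T\ge0$. There is a null set $N_T$ with the following property. Let $\delta\in\Delta^\circ\setminus N_T$, let $T$ be tame at $\delta$, and let $c,c'\ge0$ be rational numbers such that*
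$$m|E_\delta T_i-M_i(\delta)|\le c+c'mM_i(\delta) \tag{A.3}$$
*for all large $m$ and all $i$. Then for each limit $q$ in (A.2) there is a nonnegative measure $\tau$ with*
$$|\tau*\phi_\Sigma-q|\le c+c'q\quad\text{on }\mathbb R^k. \tag{A.4}$$
*If each $\Omega_m$ is the whole sample space, tameness is not needed.*

*Proof.* For integers $n,K$ and rational $c,c'$, let $\mathcal E(n,K,c,c')$ be the set of $\delta\in\Delta^\circ$ at which (A.3) and $E_\delta T_i^2\le m^K$ hold for all $m\ge n$ and $i\le m$. Let $N_T$ consist of the points that belong to one of these countably many sets without being thick in it. By Lemma 2, $N_T$ is null. A point $\delta$ as in the statement is a thick point of some $\mathcal E=\mathcal E(n,K,c,c')$.

Along the sequence $(m,i)$ that defines $q$, set
$$\mu_m(\,\cdot\,)=mE_\delta\{T_i\,1(\Omega_m,\ S_m\in\cdot\,)\},\qquad F_m(t)=\int e^{t^Ts}\mu_m(ds).$$
Given $t$, choose $t_m\to t$ with $\delta_m=\delta+t_m/\sqrt m\in\mathcal E$. By the Cauchy–Schwarz inequality,
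$$mE_{\delta_m}\{T_i1(\Omega_m^c)\}\le m^{1+K/2}P_{\delta_m}(\Omega_m^c)^{1/2}\to0 .$$
This is the only use of tameness. Since $T_i\ge0$, A2 gives
$$mE_{\delta_m}T_i=e^{O(\epsilon_m)}e^{-t_m^T\Sigma^{-1}t_m/2}F_m(t_m)+o(1).$$
Applying (A.3) at $\delta_m$, we obtain
$$\limsup\big|e^{-t^T\Sigma^{-1}t/2}F_m(t_m)-q(t)\big|\le c+c'q(t). \tag{A.5}$$

In particular, $F_m(t_m)$ is eventually bounded. Apply this to the vertices of a large cube. Since $F_m$ is convex and nonnegative, it is eventually bounded on each bounded set. Hence $\limsup\int e^{L\|s\|}\mu_m(ds)<\infty$ for every $L$. Along a subsequence, $\mu_m$ therefore converges weakly to a finite measure $\mu$, and $F_m$ converges locally uniformly to the Laplace transform $F$ of $\mu$.

By (A.5), $|e^{-t^T\Sigma^{-1}t/2}F(t)-q(t)|\le c+c'q(t)$ for every $t$. With $z=\Sigma s$,
$$e^{t^Ts-t^T\Sigma^{-1}t/2}=\phi_\Sigma(t-z)/\phi_\Sigma(z).$$
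So we may take $\tau$ to be the image of $\mu$ under $s\mapsto z$, divided by $\phi_\Sigma(z)$. ∎

**Lemma 4.** *Let $p\ge0$ have a smooth, compactly supported Fourier transform $\hat p$. Let $\nu$ be the real Schwartz function with $\hat\nu(\omega)=\hat p(\omega)e^{\omega^T\Sigma\omega/2}$. If a nonnegative measure $\tau$ satisfies (A.4), then*
$$-\int pq^\circ\le\int|\nu|\,(c+c'q). \tag{A.6}$$
*If $q^\circ$ is negative somewhere, then $p$ can be chosen to make the left side positive.*

*Proof.* We have $\nu*\phi_\Sigma=p$. Since $\tau*\phi_\Sigma$ has polynomial growth, Fubini's theorem gives
$$0\le\int p\,d\tau=\int\nu\,(\tau*\phi_\Sigma)\le\int\nu q+\int|\nu|(c+c'q).$$
Also $\int\nu q=\int\nu\,(q^\circ*\phi_\Sigma)=\int pq^\circ$, which proves (A.6).

Now let $q^\circ(z_0)<0$. Let $p_1$ be a probability density proportional to $|\hat f_0|^2$, where $f_0$ is smooth and compactly supported. For $p(z)=\lambda^kp_1\{\lambda(z-z_0)\}$, we have $\int pq^\circ\to q^\circ(z_0)$ as $\lambda\to\infty$. ∎

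**Lemma 5.** *For each $\epsilon>0$ there is a continuous, compactly supported function $r_\kappa(z)$ on $[0,\infty)\times\mathbb R$ that satisfies (3.3).*

*Proof.* First fix $\kappa<1$. Choose $\tau\ge0$ such that $G(t)=\tau*\phi(t)-t^2-\kappa$ has $\|G\|_\infty\le b(\kappa)+\epsilon/4$. Put $\sigma(dz)=\tau(dz)-(z^2+\kappa-1)\,dz$, so that $\sigma*\phi=G$.

Positivity of $\tau$ gives $|\sigma|([t-1,t+1])\le C(1+t^2)$, and hence $|G'''(t)|\le C(1+t^2)$. Central differences with step $(1+t^2)^{-1/3}$ then yield
$$|G'(t)|\le C(1+t^2)^{1/3},\qquad |G''(t)|\le C(1+t^2)^{2/3}.$$

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\chi_N=\chi(\cdot/N)$ for $N\ge1$. Expanding $\chi_N(z)$ about $t$, we get for $|t|\le3N$
$$(\chi_N\sigma)*\phi=\chi_NG+\chi_N'G'+\tfrac12\chi_N''(G''+G)+O(N^{-1})=\chi_NG+O(N^{-1/3}).$$
For $|t|>3N$ the left side is $O\{N^3\phi(N)\}$. Moreover,
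$$\chi_N\sigma+(z^2+\kappa-1)\,dz=\chi_N\tau+(1-\chi_N)(z^2+\kappa-1)\,dz\ge0 .$$

Convolve this inequality with a smooth symmetric density $f_1$ on $[-1,1]$ of variance $\varsigma$. It follows that
$$r=(\chi_N\sigma)*f_1+\varsigma\chi_{2N+1}$$
satisfies $z^2+\kappa-1+r\ge0$ for $|z|\le2N+1$. Outside this interval $r\ge0$, so the inequality holds there too. For large $N$ and small $\varsigma$, we have $\|r*\phi\|_\infty\le b(\kappa)+\epsilon/2$.

Carry out this construction on a finite grid in $[0,1]$ of mesh at most $\epsilon/2$. Put $r_\kappa=0$ for $\kappa\ge1$ and interpolate linearly in $\kappa$. The first inequality of (3.3) is linear in $(\kappa,r)$ and is preserved. The second follows because $b$ is Lipschitz with constant one. ∎

**Proof of Theorem 1.** (i) By Taylor's theorem, A1 and A3,
$$m\{E_\delta M_{1i}(\hat\delta)-M_{1i}(\delta)\}=a(\delta)^T\nabla M_{1i}(\delta)+\tfrac12\operatorname{tr}\{\Sigma\nabla^2M_{1i}(\delta)\}+o(1),$$
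uniformly in $i$. The function $g_i$ and the bracket in (3.2) are bounded and asymptotically equicontinuous at $\delta$. Hence
$$\max_i|E_\delta U_i-M_i(\delta)|=o(m^{-1}). \tag{A.7}$$

It remains to bound the negative part $U_i^-$. We have
$$mU_i=-d_i(\hat\delta)-a(\hat\delta)^T\nabla M_{1i}(\hat\delta)\ge mM_{1i}(\hat\delta)-C .$$
Thus $mU_i^-\le C$, and $U_i<0$ implies $M_{1i}(\hat\delta)\le C/m$. On the event $\{\sqrt m\|\hat\delta-\delta\|\le L\}$, (A.1) then makes the gradient term $O(m^{-1/2})$. On this event, therefore, $mU_i^-\le\max\{d(\delta),0\}+o(1)$ uniformly in $i$. The complementary event has probability at most $CL^{-3}$. Let $m\to\infty$ and then $L\to\infty$.

(ii) Let $\delta\notin N_T$ and $d(\delta)>0$. There are pairs $(m,i)$ and points $t_m\to t_0$ such that $d_i(\delta+t_m/\sqrt m)$ stays above a positive constant. This forces $mM_{1i}(\delta+t_m/\sqrt m)$ to be bounded. Lemma 1 gives a limit $q$ with $q^\circ(t_0)<0$. Choose $p$ in Lemma 4 with $\int pq^\circ<0$.

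If (4.1) failed, then (A.3) would hold with $c'=c$ for every rational $c>0$. Lemmas 3 and 4 would give
$$0<-\int pq^\circ\le c\int|\nu|(1+q)$$
for every such $c$, which is impossible.

(iii) Condition (4.2) says that $\limsup\max_id_i(\delta)\le0$, which clearly follows from $d(\delta)\le0$. For the converse, consider the sets
$$\{\delta\in\Delta^\circ: d_i(\delta)\le c\text{ for all }m\ge n,\ i\le m\},$$
where $n$ is an integer and $c>0$ is rational. By Lemma 2, almost every $\delta$ satisfying (4.2) is, for each $c$, a thick point of one of them. At such a point every limit in (A.2) has $-q^\circ\le c$ everywhere, for each $c$. If $d(\delta)>0$, the first step of (ii) would give $q^\circ(t_0)<0$, a contradiction. ∎

**Proof of Theorem 2.** (i) Let $\delta\notin N_T$, and let $B_T(\delta)<c$ with $c$ rational. Take any sequence of pairs $(m,i)$ along which $\sqrt m\,s_i(\delta)$ is bounded. Pass to a subsequence on which
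$$\sqrt m\,s_i(\delta)\to s_0,\qquad \nabla s_i(\delta)\to\mathbf v,\qquad g_i(\delta)\to g, \tag{A.8}$$
and put $\alpha=\mathbf v^T\Sigma\mathbf v$. It suffices to prove $\ell(\alpha,g)\le c$, and we may assume $\alpha>0$.

Here $q(t)=(s_0+\mathbf v^Tt)^2+g$. Apply Lemma 3 with $c'=0$, and restrict (A.4) to the line $t=x\Sigma\mathbf v/\sqrt\alpha$, $x\in\mathbb R$. On this line $t^T\Sigma^{-1}t=x^2$. So $\tau*\phi_\Sigma(t)$ equals $e^{-x^2/2}$ times the Laplace transform of a nonnegative measure on $\mathbb R$. It can therefore be written as $\tau_1*\phi(x)$ with $\tau_1\ge0$, and
$$|\tau_1*\phi(x)-(s_0+\sqrt\alpha\,x)^2-g|\le c\quad\text{for all }x.$$
Translating $x$ and dividing by $\alpha$ gives $\alpha b(g/\alpha)\le c$.

(ii) Write $W_i=\sqrt m\,s_i(\hat\delta)$ and $R_i=R\{\alpha_i(\hat\delta),g_i(\hat\delta),W_i\}$. For bounded $\alpha$, the function $R$ is bounded and continuous, and it vanishes for large $|w|$. In particular $T^\epsilon$ is bounded. Differentiating $s_i^2$ gives
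$$mU_i+R_i=\{W_i^2+g_i(\hat\delta)-\alpha_i(\hat\delta)+R_i\}+O(|W_i|/\sqrt m).$$
The expression in braces is nonnegative by (3.3), and it is at least $W_i^2-C$. Hence the negative part of $mU_i+R_i$ is at most $Cm^{-1/2}$. By (A.7),
$$m\{E_\delta T_i^\epsilon-M_i(\delta)\}=E_\delta R_i+o(1)\quad\text{uniformly in }i.$$

Any sequence of pairs $(m,i)$ has a subsequence along which either $\sqrt m|s_i(\delta)|\to\infty$ or (A.8) holds. In the first case $|W_i|\to\infty$ in probability, so $E_\delta R_i\to0$. In the second case $W_i$ converges in law to $N(s_0,\alpha)$. If $\alpha=0$, then again $E_\delta R_i\to0$. If $\alpha>0$, then
$$\lim|E_\delta R_i|=\alpha\,\big|(r_{g/\alpha}*\phi)(s_0/\sqrt\alpha)\big|\le\ell(\alpha,g)+\alpha\epsilon\le\Lambda(\delta)+C\epsilon,$$
where $C$ is the uniform bound on the $\alpha_i$. ∎

**Proof of the Corollary.** By A1 and A3, $M_{2i}(\hat\delta)$ has bias $o(m^{-1})$ uniformly in $i$. Up to sign and this error, the bias of (2.2) is the bias of $s_i(\tilde\delta_i)^2$ as an estimator of $s_i(\delta)^2$. That estimator is bounded and nonnegative. The proof of Theorem 2(i) uses only the analytic form of the target, so it applies with $g_i=0$. ∎

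**Proof of Theorem 3.** Let $\eta=1-\kappa>0$, so that $q^\circ(z)=z^2-\eta$. Lemma 4 with $c'=0$ shows that $b(\kappa)>0$.

For $F=\tau*\phi$, the Cauchy–Schwarz inequality gives $F(1)^2\le eF(0)F(2)$. If $|F(t)-t^2|\le0.07$ for all $t$, this would imply $0.93^2\le e\times0.07\times4.07$, which is false. Hence $b(0)\ge0.07$.

*Lower bound.* Fix $\epsilon>0$. Choose a real smooth $f_0$, supported in $(-\frac12,\frac12)$, with $\int f_0^2=1$ and $J=\int (f_0')^2\le\pi^2+\epsilon$. This is possible by approximating $\sqrt2\cos\pi x$. Then $p_1=|\hat f_0|^2/(2\pi)$ is a density with second moment $J$, and $\hat p_1$ is smooth and supported in $[-1,1]$.

Put $p(z)=\lambda p_1(\lambda z)$ with $\lambda^2=(1+\epsilon)J/\eta$. Then
$$-\int pq^\circ=\frac{\epsilon\eta}{1+\epsilon},\qquad \|\nu\|_1\le C(\|\hat\nu\|_2+\|\hat\nu'\|_2)\le C\lambda^{3/2}e^{\lambda^2/2}.$$
By (A.6),
$$\liminf_{\eta\to0}\eta\log b(\kappa)\ge-\tfrac12(1+\epsilon)(\pi^2+\epsilon).$$

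*Upper bound.* Now put $\lambda=\pi/\{(1+\epsilon)\sqrt\eta\}$. Let $P\ge0$ be smooth, with period $2\pi/\lambda$ and mean one, and let it vanish on $[-\sqrt\eta,\sqrt\eta]$. Its Fourier coefficients are at most one in modulus. Let
$$\Psi(z)=\Big\{\frac{\sin(z/4)}{z/4}\Big\}^4,\qquad \Psi_\eta=\frac{\Psi}{\Psi(\sqrt\eta)}.$$
For $\eta\le1$, we have $\Psi_\eta(z)\ge1$ exactly when $|z|\le\sqrt\eta$. Therefore
$$T(z)=(z^2-\eta)\{1-\Psi_\eta(z)+\Psi_\eta(z)P(z)\}\ge0 .$$

The bias of $T(Z)$ is $\{\Gamma(P-1)\}*\phi$, where $\Gamma=(z^2-\eta)\Psi_\eta$. The function $\Gamma$ has $L^1$ norm at most $C$, and its Fourier transform is supported in $[-1,1]$. Expanding $P-1$ in its Fourier series gives, for small $\eta$,
$$b(\kappa)\le C\sum_{j\ge1}e^{-(j\lambda-1)^2/2}\le Ce^{-(\lambda-1)^2/2}.$$
Thus $\limsup\eta\log b(\kappa)\le-\pi^2/\{2(1+\epsilon)^2\}$. Let $\epsilon\to0$ in both bounds. ∎

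**Proof of Theorem 4.** (i) In case (a), $\psi(\xi)=\{\xi-\gamma\tanh(\gamma\xi/D)\}/D$. In case (b), $\psi(\xi)=\xi/(A+D)$. In both cases $\psi$ is odd, $\psi'$ and $\psi''$ are bounded, and $E\psi'(\xi_1)=\iota$. Put $Q=\lim X^TX/m$ and $\Sigma=(\iota Q)^{-1}$. Then $x_i^T\Sigma x_i=v(w_i)$.

For A2, take $S_m=m^{-1/2}\sum_jx_j\psi(y_j-x_j^T\beta)$ and
$$\Omega_m=\Big\{\Big\|m^{-1}\sum_jx_jx_j^T\{\psi'(y_j-x_j^T\beta)-\iota\}\Big\|\le m^{-1/4}\Big\}.$$
Under $\beta+t/\sqrt m$ the summands are independent and bounded, with means $O(\|t\|/\sqrt m)$. By Hoeffding's inequality, $\Omega_m^c$ has probability at most $C\exp(-\sqrt m/C)$ for $\|t\|\le\log m$. On $\Omega_m$, the remainder in A2 is at most
$$C\|t\|^2\big(m^{-1/4}+\|X^TX/m-Q\|+\|t\|m^{-1/2}\big).$$
So any $L_m$ that increases slowly enough will do.

The error $\hat\beta-\beta$ is an odd function of $(\xi_1,\dots,\xi_m)$ that does not involve $\beta$. Hence $\hat\beta$ is unbiased. Taylor's theorem gives
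$$\hat\beta-\beta=(\iota X^TX)^{-1}\Big[\sum_jx_j\psi(\xi_j)-\sum_jx_jx_j^T\{\psi'(\xi_j)-\iota\}(\check\beta-\beta)\Big]+O(\|\check\beta-\beta\|^2).$$
By the usual moment bounds for independent sums,
$$\hat\beta-\beta=(\iota X^TX)^{-1}\sum_jx_j\psi(\xi_j)+O(m^{-1})\quad\text{in }L^4. \tag{A.9}$$
This proves A3 with $a=0$. It also proves (4.1)–(4.5) of LM, with the known values $0$ and $\Sigma$ used as estimators of the two coefficients.

Write $\mu_i=x_i^T\beta$, $\lambda_c(\xi)=E(\cos u\mid\xi)$ and $\lambda_s(\xi)=E(\sin u\mid\xi)$. Then
$$H_i(\beta)=\lambda_c(\xi_i)\cos\mu_i-\lambda_s(\xi_i)\sin\mu_i .$$
By symmetry of $(u,\xi)$,
$$M_{1i}=A_c\cos^2\mu_i+A_s\sin^2\mu_i,\qquad A_c=E\operatorname{var}(\cos u\mid\xi),\quad A_s=E\operatorname{var}(\sin u\mid\xi).$$

In case (a), $\lambda_c=\cos\gamma$, $\lambda_s=\sin\gamma\tanh(\gamma\xi/D)$ and $\rho=E\tanh^2(\gamma\xi/D)$. Hence $A_c=0$ and $A_s=(1-\rho)\sin^2\gamma$.

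In case (b), put $V=AD/(A+D)$. Then $\lambda_c$ and $\lambda_s$ are $e^{-V/2}$ times the cosine and sine of $A\xi/(A+D)$. Hence $A_c>0$ and $A_s-A_c=e^{-2A}(e^V-1)>0$.

In both cases $\partial M_{1i}/\partial\beta_0=(A_s-A_c)\sin2\mu_i$. This is nonzero for all $i$ unless $\beta$ lies on one of countably many lines.

With $\zeta_i=x_i^T(\hat\beta-\beta)$,
$$H_i(\hat\beta)=\lambda_c(\xi_i-\zeta_i)\cos(\mu_i+\zeta_i)-\lambda_s(\xi_i-\zeta_i)\sin(\mu_i+\zeta_i).$$
Therefore $H_i(\hat\beta)-H_i(\beta)=Y_{1i}\cos\mu_i+Y_{2i}\sin\mu_i$, where $Y_{1i}$ and $Y_{2i}$ depend only on the $\xi_j$ and are bounded by $C|\zeta_i|$. So $g_i$, like $M_{1i}$, is a trigonometric polynomial of degree two in $\mu_i$ with uniformly bounded coefficients. This proves A1 and Condition S.

(ii) In case (a), (4.3) holds with $s_i=\sqrt{A_s}\sin\mu_i$, and $Y_{1i}=-\lambda_s(\xi_i)\zeta_i+O(\zeta_i^2)$. Deleting the $i$th summand in (A.9) shows that $\zeta_i$ is within $O(m^{-1})$ in $L^4$ of a centred variable that is independent of $\xi_i$ and has variance $\{v(w_i)+o(1)\}/m$. Consequently, as $m\to\infty$ and $\sin\mu_i\to0$,
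$$\alpha_i=(1-\rho)\sin^2\!\gamma\;v(w_i)+o(1),\qquad g_i=\rho\sin^2\!\gamma\;v(w_i)+o(1). \tag{A.10}$$

Along sequences with $s_i=O(m^{-1/2})$, the limit points of $w_i$ lie in $\mathcal Z(\beta)$. By the condition on the gaps, every point of $\mathcal Z(\beta)$ arises in this way. This gives the formula for $\Lambda$, which is positive for $\rho<1/2$ by Theorem 3.

Next, $d_i=\alpha_i-g_i-ms_i^2+O(|s_i|)$. Only areas with $s_i=O(m^{-1/2})$ contribute to $d(\beta)$. For such an area, a shift of $\beta_0$ by $O(m^{-1/2})$ makes $s_i$ zero. Hence
$$d(\beta)=\max_{w\in\mathcal Z(\beta)}(1-2\rho)\sin^2\!\gamma\;v(w), \tag{A.11}$$
with $d(\beta)=-\infty$ if $\mathcal Z(\beta)$ is empty. Theorem 1(ii) gives (4.1) when $\rho<1/2$.

To remove tameness, regard $T$ as a function of the enlarged data $(y,u)$, keeping the same targets $M_i$. The log-likelihood of $(y,u)$ is exactly quadratic in $\beta$. So A2 holds with $\Omega_m$ the whole sample space and with $\Sigma$ replaced by $DQ^{-1}=D\iota\Sigma$. This multiplies $\alpha_i$ in (A.10) by $D\iota$, and the factor $1-2\rho$ in (A.11) becomes $(1-\rho)D\iota-\rho$. If $\gamma^2\le D/4$, then
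$$D\iota=1-\frac{(1-\rho)\gamma^2}{D}\ge\frac34,\qquad \rho\le\frac{\gamma^2(\gamma^2+D)}{D^2}\le\frac5{16}.$$
The new factor is therefore positive, and the last assertion of Theorem 1(ii) applies.

(iii) In case (a) with $\rho\ge1/2$, (A.11) gives $d(\beta)\le0$. In case (b), $M_{1i}\ge A_c>0$, so $d(\beta)=-\infty$. Apply Theorem 1(i).

(iv) We have $M_{1i}=A_c+s_i^2$ with $s_i=(A_s-A_c)^{1/2}\sin\mu_i$. The Corollary gives $B_T(\beta)\ge b(0)(A_s-A_c)v^*(\beta)>0$ for almost every $\beta\in\mathcal B$. ∎
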